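# Asymptotic Controllability Implies Consensus by Static Predictive Feedback in Discrete Time

Claude

*Autonomous unpublished manuscript*

### Abstract

In model predictive consensus, agents recompute their meeting point from their current states at every sample. We ask when such a static feedback can make them converge to one point, with every consensus equilibrium Lyapunov stable. The agents are heterogeneous, nonlinear, constrained discrete-time systems with compact input sets and a compact set of candidate consensus points. We show that exactly optimal renegotiation can drift forever. A modified rule that uses all agents' costs succeeds, for suitable stage costs, whenever the group is uniformly asymptotically controllable to consensus. This condition is also necessary. If each agent is so controllable to each candidate point, and the candidate set is, for example, convex or a closed connected manifold, then one broadcast per sample suffices. The resulting local law works on every strongly connected digraph under unbounded delays, provided that messages keep being refreshed. For agents without hard state constraints, a finite-alphabet version achieves any prescribed accuracy under small persistent disturbances. The two distributed laws do not optimize the consensus point.

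## I. Introduction

Keviczky and Johansson [1] proposed to negotiate an optimal consensus point by primal decomposition, as in [2], and to repeat the negotiation in a receding horizon fashion. The meeting point then becomes a function of the measured state, so it responds to disturbances in a way that a stored agreement does not. Their Remark 2 identifies the risk: a terminal point that is chosen anew at each sample might wander and destroy stability. For constrained linear agents they prove convergence to the *set* of consensus equilibria. Their treatment of interrupted negotiations needs a ring and a growing number of iterations, and they name parallel, localized schemes as the next goal.

When the optimal cost is bounded by a multiple of the stage cost, a standard exponential estimate rules out wandering for quadratic costs. For nonlinear agents the risk is real, as Section V shows. This raises a basic question: if agents can be steered to consensus in open loop, can they do it by state feedback, and by local state feedback? For discrete-time agents with compact input and consensus sets, we prove the following.

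1. A static feedback achieving uniform stable consensus exists if and only if the group is uniformly asymptotically controllable to consensus. It keeps the decomposition of [1] and changes the master problem. For quadratic costs whose optimal value is small near consensus, the chosen point can be within any factor $1+\eta$ of optimal (Theorem 1, Corollary 1).
2. Suppose that each agent is uniformly asymptotically controllable to each candidate point, and that the candidate set is a geodesic space whose small balls are convex. Then a static local law with one broadcast per sample achieves global stable consensus on every strongly connected digraph, under totally asynchronous communication. An agent needs no identifier and no knowledge of the graph or of the other agents' models (Theorem 2).
3. If there are also no hard state constraints, consensus to any prescribed accuracy is achievable from compact initial sets with a finite alphabet. The tolerated disturbance amplitude does not depend on the network (Theorem 3).

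Later predictive schemes treat nonlinear agents using terminal ingredients [3], [4]. The scheme of [4] solves a coupled problem over an undirected graph at every sample, and it prevents wandering by storing the previous target and penalizing changes. The scheme of [5] assumes linear agents and exact optimization. Moreau's theorem [6] and its extension [7] cover directed graphs, but require each update to enter a hull of the neighbors' states. Predictive controllers enforcing that requirement are known for integrators [8] and under multi-step reachability conditions [9]. Other constructions run a consensus algorithm on auxiliary controller states [10], [11].

For stabilization of a point or a set, it is classical that controllability implies feedback stabilizability [12], [13]. Stability of a set does not give convergence within the set. The closest result for the stronger property, called semistability or pointwise asymptotic stability, is due to Goebel [14] and rests on a finite-length controllability hypothesis. Corollary 1 needs no length condition. To our knowledge, neither it nor Theorems 2 and 3 was known.

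Section II states the problem, and Section III defines the feedback laws. Section IV contains the proofs. Section V gives the example of drift, and Section VI concludes.

## II. Problem Formulation

Consider $N\ge1$ agents

$$
x^i_{t+1}=f^i(x^i_t,u^i_t),\qquad y^i_t=C^ix^i_t\in\mathbb R^p,\qquad x^i_t\in\mathcal X^i,\quad u^i_t\in\mathcal U^i. \tag{1}
$$

The sets $\mathcal X^i$ are closed and the sets $\mathcal U^i$ are compact subsets of Euclidean spaces, and each $f^i$ is continuous. A trajectory that obeys the constraints is *admissible*.

The candidate consensus points form a nonempty compact set $\Theta\subset\mathbb R^p$. For each $\theta\in\Theta$, agent $i$ has an equilibrium $(x^i_e(\theta),u^i_e(\theta))\in\mathcal X^i\times\mathcal U^i$ with $C^ix^i_e(\theta)=\theta$, and $x^i_e$ is continuous.

Symbols without an agent index refer to the whole group, and $\mathcal E=x_e(\Theta)$. We use the maximum norm on $\mathbb R^p$, state norms scaled so that $\|C^ix^i\|\le\|x^i\|$, and $\|x\|=\max_i\|x^i\|$. Open sets and neighborhoods are relative to $\mathcal X^i$ or $\Theta$. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning.

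*Definition 1:* A family of state sequences *reaches consensus uniformly* if there is $\beta\in\mathcal{KL}$ such that each sequence has a point $\theta\in\Theta$ with

$$
\|x_t-x_e(\theta)\|\le\beta(\mathbf{dist}(x_0,\mathcal E),t),\qquad t\ge0. \tag{2}
$$

The group is *controllable to consensus* if some such family of admissible trajectories contains one from every $x_0\in\mathcal X$. A static feedback $u_t=\kappa(x_t)$ is *semistabilizing* if its closed-loop trajectories are admissible and form such a family.

Inequality (2) gives both convergence to one point and Lyapunov stability of every point of $\mathcal E$. It excludes, for example, sending the agents to a location fixed in advance.

Agent $i$ has a continuous stage cost satisfying, for some $\rho\in\mathcal K_\infty$,

$$
V^i(x,u,\theta)\ge\rho(\|x-x^i_e(\theta)\|),\qquad V^i(x^i_e(\theta),u^i_e(\theta),\theta)=0. \tag{3}
$$

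*Problem 1:* Fix $T\in\{1,2,\dots,\infty\}$. Given $x^i$ and $\theta$, compute

$$
q^i(x^i,\theta)=\min\sum_{k=0}^{T-1}V^i(x^i_k,u^i_k,\theta) \tag{4}
$$

over admissible trajectories from $x^i$, with $x^i_T=x^i_e(\theta)$ if $T<\infty$.

By compactness of the set of input sequences, $q^i$ is lower semicontinuous and the minimum is attained when finite. Put

$$
q(x,\theta)=\sum_iq^i(x^i,\theta),\qquad q^*(x)=\min_{\theta\in\Theta}q(x,\theta),\qquad \mathcal X_0=\{x:q^*(x)<\infty\}.
$$

The scheme of [1] selects a minimizer of $q(x_t,\cdot)$ at each sample. Our first theorem uses only the following assumption.

*Assumption 1 (Small Cost near Consensus):* There is $\alpha\in\mathcal K_\infty$ with $q^*(x)\le\alpha(\mathbf{dist}(x,\mathcal E))$ on $\mathcal X_0$.

The distributed results use the next three assumptions instead.

*Assumption 2 (Individual Controllability):* For each $i$ there is $\beta^i\in\mathcal{KL}$ such that, for all $x^i_0\in\mathcal X^i$ and $\theta\in\Theta$, some admissible trajectory satisfies
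$$\|x^i_t-x^i_e(\theta)\|\le\beta^i(\|x^i_0-x^i_e(\theta)\|,t).$$

This is an asymptotic form of the reachability assumption in [1]. It requires no controllable linearization and no particular rate. It holds, for instance, for a unicycle with bounded inputs.

*Assumption 3 (Consensus Set):* The topology of $\Theta$ is induced by a metric $d$ in which any two points are joined by a shortest path. For some rational $R>0$, each open ball of radius at most $R$ contains all shortest paths between its points.

Compact convex sets qualify. So do closed connected Riemannian manifolds, such as the circle and $SO(3)$.

At time $t$, an agent has from each in-neighbor at most one message, sent at some time in $\{0,\dots,t\}$.

*Assumption 4 (Communication):* The directed graph is strongly connected. On each link a message is available for all large $t$, and its sending time tends to infinity with $t$.

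This is the totally asynchronous model of [15], applied to the messages. It covers unbounded delays, and it covers losses and intermittent links if the last received message remains available.

We use one cited result.

*Proposition 1:* [16, Prop. 7] For each $\beta\in\mathcal{KL}$ there are $\rho,\alpha\in\mathcal K_\infty$ with $\rho(\beta(s,t))\le\alpha(s)e^{-t}$ for all $s,t\ge0$.

## III. Negotiation Rules and Receding Horizon Implementation

### A. The Focal Rule

Agents that do not remember their agreement can still keep it approximately if they prefer round numbers. For $\varepsilon>0$, let the *roundness* $\nu_\varepsilon(\theta)$ be the largest $m\in\{0,\dots,p\}$ such that at least $m$ coordinates of $\theta$ lie within $m\varepsilon$ of the grid $2(p+1)\varepsilon\mathbb Z$. The sets $\{\nu_\varepsilon\ge m\}$ are closed.

Choose cost thresholds $c_\ell$, $\ell\in\mathbb Z$, strictly decreasing from $\infty$ to $0$, such that

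$$
\varepsilon_\ell=2\rho^{-1}(c_\ell)\quad\text{satisfies}\quad\sum_{\ell\ge0}\varepsilon_\ell<\infty. \tag{5}
$$

The choice $c_\ell=\rho(2^{-\ell})$ always works. The *level* of $x\in\mathcal X_0\setminus\mathcal E$ is the index $\ell$ with $c_{\ell+1}<q^*(x)\le c_\ell$. The *focal point* $\vartheta(x)$ is selected as follows.

1. Keep the points $\theta$ with $q(x,\theta)\le c_\ell$.
2. Among them, keep those of largest roundness $\nu_{\varepsilon_\ell}$.
3. Among these, take a minimizer of $q(x,\cdot)$.

Each step leaves a nonempty compact set. For $x=x_e(\theta)$, put $\vartheta(x)=\theta$ and $\ell=\infty$, with $c_\infty=\varepsilon_\infty=0$.

Under the *focal law*, each agent applies the first input of Problem 1 with $\theta_t=\vartheta(x_t)$. Shifting the optimal plans, and appending $u_e(\theta_t)$ if $T<\infty$, gives

$$
q(x_{t+1},\theta_t)\le q(x_t,\theta_t)-\rho(\|x_t-x_e(\theta_t)\|). \tag{6}
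$$

### B. A Scheme with One Broadcast per Sample

Let Assumptions 2 and 3 hold. The scheme has three ingredients.

**Landing points.** Apply Proposition 1 to $\beta^i$ to obtain $\rho^i$ and $\alpha^i$. Consider agent $i$ alone, with $T=\infty$ and $V^i=\rho^i(\|x-x^i_e(\theta)\|)$. Then

$$
q^i(x,\theta)\le2\alpha^i(\|x-x^i_e(\theta)\|)\qquad\text{on }\mathcal X^i\times\Theta. \tag{7}
$$

Its focal law $\kappa^i$ is called the *parking law*. By Theorem 1 below, the parking trajectory $(x_k)$ from $x$ converges to some $x^i_e(\xi^i(x))$. Call $\xi^i(x)$ the *landing point*, and put

$$
r^i(x)=\sup_{k\ge0}\|x_k-x^i_e(\xi^i(x))\|.
$$

During parking, $\xi^i$ is constant and $r^i$ is nonincreasing and tends to zero. By (2), for every $\varepsilon>0$ there is $\delta>0$ such that, for all $\theta\in\Theta$,

$$
\|x-x^i_e(\theta)\|\le\delta\quad\Longrightarrow\quad r^i(x)\le\varepsilon,\quad d(\xi^i(x),\theta)\le\varepsilon. \tag{8}
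$$

**A common order.** For $m\ge0$, let $R_m=2^{-m}R$. Choose a finite set $\Gamma_m\subset\Theta$ whose distance from every point is less than $R_m/2$. Let $\mathcal B_m$ consist of the open balls of radius $R_m$ centered in $\Gamma_m$, and let $\mathcal B=\bigcup_m\mathcal B_m$. For each $\delta>0$, only finitely many balls of $\mathcal B$ contain two points at distance at least $\delta$.

Enumerate all pairs $(z_n,s_n)$, $n\ge1$, with $z_n\in\bigcup_m\Gamma_m$ and rational $s_n\in(0,R]$. The *word* of $\theta$ has the letters

$$
w_n(\theta)=\min\{h\in\{1,2,\dots\}:d(\theta,z_n)<s_n-1/h\},\qquad\min\emptyset=\infty.
$$

A nonempty set $\{w_n\le h\}$ is an open ball of radius at most $R$ if $h<\infty$, and is $\Theta$ if $h=\infty$. Each ball of $\mathcal B$ equals $\{w_n<\infty\}$ for some $n$, so distinct points have distinct words. Write $\tau\prec\xi$ if the word of $\tau$ is lexicographically smaller than that of $\xi$. All agents use the same balls and the same order.

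**Corridors.** For $\tau\prec\xi$, let $n$ be the first index at which their words differ. Define

$$
G=\{w_n\le w_n(\tau)\},\qquad
S=\bigcap_{B\in\mathcal B:\ \xi,\tau\in B}B\ \cap\ \bigcap_{j<n}\{w_j\le w_j(\tau)\}, \tag{9}
$$

where an empty intersection means $\Theta$. The goal $G$ is open and contains $\tau$ but not $\xi$. The corridor $S$ is a finite intersection, so it is open. By Assumption 3, it contains a path from $\xi$ to $\tau$.

*Problem 2:* Given $x$, $S$ and $G$, minimize $K$ over admissible trajectories $x_0=x,\dots,x_K$ of agent $i$ subject to

$$
\xi^i(x_k)\in S,\quad r^i(x_k)\le\operatorname{diam}S\quad(0\le k\le K),\qquad \xi^i(x_K)\in G.
$$

---

**Algorithm 1:** Static feedback of agent $i$

1. Measure $x$ and broadcast $\xi=\xi^i(x)$.
2. Let $\tau$ be the $\prec$-least among $\xi$ and the available messages.
3. If $\tau=\xi$, apply $\kappa^i(x)$.
4. Otherwise form (9). If $r^i(x)>\operatorname{diam}S$, apply $\kappa^i(x)$. If not, apply the first input of a solution of Problem 2.

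---

*Remark 1:* Following the least message is the familiar min-consensus idea, and $S$ plays the role of the hulls in [6], [7]. The difference is that $S$ is open, which leaves room for maneuvers. Because corridors are cut from a fixed family of balls, these maneuvers cannot accumulate along a chain of agents.

## IV. Stability Analysis

### A. Fully Converged Negotiations

The roundness classes are a version of the classical covering of $\mathbb R^p$ by $p+1$ families of separated sets. We need the following property.

*Lemma 1:* If $\|\theta_{t+1}-\theta_t\|\le\varepsilon$ and $\nu_\varepsilon(\theta_t)$ is nondecreasing, then $\|\theta_t-\theta_0\|\le(3p+2)\varepsilon$ for all $t$.

*Proof:* Write $\nu_t=\nu_\varepsilon(\theta_t)$. At least $\nu_t$ coordinates are within $\nu_t\varepsilon$ of the grid. By maximality, at most $\nu_t$ are within $(\nu_t+1)\varepsilon$. Each coordinate is therefore either *pinned*, meaning within $\nu_t\varepsilon$, or farther than $(\nu_t+1)\varepsilon$.

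After one step, a pinned coordinate is within $(\nu_{t+1}+1)\varepsilon$ of the grid, so it remains pinned. It stays at the same grid value because the spacing exceeds $(2p+1)\varepsilon$. An unpinned coordinate is more than $\varepsilon$ from the grid and cannot cross it in one step. Thus a coordinate remains in its initial grid interval until it is pinned, and afterwards stays within $p\varepsilon$ of an end of that interval. $\square$

We analyze all state sequences in $\mathcal X_0$ that satisfy a weakened form of (6), in the spirit of suboptimal predictive control [17]:

$$
q(x_{t+1},\theta_t)\le q(x_t,\theta_t)-\tfrac12\rho(\|x_t-x_e(\theta_t)\|),\qquad\theta_t=\vartheta(x_t). \tag{10}
$$

*Theorem 1:* Under Assumption 1, the sequences satisfying (10) reach consensus uniformly, and $\theta_t$ converges. In particular, the focal law is semistabilizing on $\mathcal X_0$.

If $\rho(s)=\mu s^2$ and $c_\ell=(1+\eta)^{-\ell}$ with $0<\eta\le1$, then for all $t$,

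$$
q(x_t,\theta_t)\le(1+\eta)\,q^*(x_t),\qquad
\|\theta_t-\theta_0\|\le\frac{29(p+1)}{\eta}\sqrt{\frac{q^*(x_0)}{\mu}}. \tag{11}
$$

*Proof:* Let $\ell_t$ be the level of $x_t$. If $x_t\in\mathcal E$, then (10) forces the sequence to stay there. In general, (10) gives $q(x_{t+1},\theta_t)\le c_{\ell_t}$, so $\ell_{t+1}\ge\ell_t$. By (3), both $\theta_t$ and $\theta_{t+1}$ are within $\rho^{-1}(c_{\ell_t})$ of $C^1x^1_{t+1}$. Hence $\|\theta_{t+1}-\theta_t\|\le\varepsilon_{\ell_t}$.

While the level equals $\ell$, the point $\theta_t$ survives the first selection step at time $t+1$, so roundness cannot decrease. Lemma 1 bounds the displacement during this level by $(3p+2)\varepsilon_\ell$. Adding the step that leaves the level and summing gives

$$
\|\theta_s-\theta_t\|\le3(p+1)\sum_{\ell\ge\ell_t}\varepsilon_\ell,\qquad s\ge t. \tag{12}
$$

At a finite level $\ell$, Assumption 1 gives $\mathbf{dist}(x_t,\mathcal E)\ge d_\ell:=\alpha^{-1}(c_{\ell+1})>0$. While level and roundness are both constant, $\theta_t$ also survives the second selection step. Then $q(x_t,\theta_t)$ falls by at least $\rho(d_\ell)/2$ per sample. So the level lasts at most $(p+1)(1+2c_\ell/\rho(d_\ell))$ samples.

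Moreover, $\ell_0\ge\ell$ whenever $\alpha(\mathbf{dist}(x_0,\mathcal E))\le c_\ell$. Therefore $\ell_t\to\infty$, uniformly over bounded sets of initial states. By (5) and (12), $\theta_t$ has a limit $\theta_\infty$, and

$$
\|x_t-x_e(\theta_\infty)\|\le\tfrac12\varepsilon_{\ell_t}+\|x_e(\theta_t)-x_e(\theta_\infty)\|.
$$

By (12) and uniform continuity of $x_e$, the right side is bounded by a nonincreasing function of $\ell_t$ that tends to zero. The supremum of the error over $\mathbf{dist}(x_0,\mathcal E)\le s$ and times at least $t$ is thus finite, monotone in $s$ and $t$, and tends to zero as $s\to0$ or $t\to\infty$. Such a function has a $\mathcal{KL}$ majorant, which proves (2).

In the quadratic case, $c_{\ell_t}\le(1+\eta)q^*(x_t)$ gives the first bound in (11). Summing the geometric series in (12) gives

$$
\|\theta_t-\theta_0\|\le6(p+1)\frac{(1+\eta)(1+\sqrt{1+\eta})}{\eta}\sqrt{q^*(x_0)/\mu},
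$$

which implies the second. $\square$

*Corollary 1:* The group (1) has a semistabilizing static feedback on $\mathcal X$ if and only if it is controllable to consensus.

*Proof:* Closed-loop trajectories form the family required for controllability. Conversely, apply Proposition 1 to $\beta$ in (2), and take $T=\infty$ and $V^i=\rho(\|x-x^i_e(\theta)\|)$. Then $q^*(x)\le2N\alpha(\mathbf{dist}(x,\mathcal E))$ on $\mathcal X$, and Theorem 1 applies. $\square$

With $N=1$ and $C^1=I$, this covers any compact set of equilibria of a system (1).

### B. Negotiations Reduced to One Broadcast

*Lemma 2:* Let Assumption 2 hold. Let $\gamma$ be a path in $\Theta$ from $\xi$ to $\tau$, and let $O\subset\mathcal X^i$ be an open set containing $x^i_e(\gamma)$. Every state sufficiently close to $x^i_e(\xi)$ can be steered in finite time, within $O$, into any neighborhood of $x^i_e(\tau)$.

*Proof:* By compactness, $O$ contains all states within some $\varepsilon>0$ of $x^i_e(\gamma)$. Choose $\delta>0$ with $\beta^i(2\delta,0)\le\varepsilon$. Choose finitely many points along $\gamma$ whose consecutive equilibria are at most $\delta$ apart. From within $\delta$ of one equilibrium, Assumption 2 brings the state arbitrarily close to the next, and the trajectory stays within $\varepsilon$ of that equilibrium. Concatenate these pieces. $\square$

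*Lemma 3:* If $\lambda_0\succeq\lambda_1\succeq\cdots$ in $\Theta$, there is $\theta_\infty\in\Theta$ such that, for each $n$, $w_n(\lambda_t)=w_n(\theta_\infty)$ for all large $t$. Also $\theta_\infty\preceq\lambda_t$ for all $t$.

*Proof:* The letters are well ordered, so by induction on $n$ each $w_n(\lambda_t)$ is eventually a constant $\bar w_n$. Let $\theta_\infty$ be a cluster point. The sets $\{w_n\le h\}$ are open, so $\bar w_n\le w_n(\theta_\infty)$.

For the reverse inequality, suppose $\bar w_n=h<\infty$. The pair $(z_n,s_n-1/h)$ occurs in the enumeration, say with index $n'$. Its ball contains $\lambda_t$ for large $t$, so $h'=\bar w_{n'}$ is finite. Passing to the limit gives
$$d(\theta_\infty,z_n)\le s_n-1/h-1/h'<s_n-1/h.$$
Hence $w_n(\theta_\infty)\le h$.

Finally, $\lambda_t\prec\theta_\infty$ would imply $\lambda_t\prec\lambda_s$ for large $s$, which is impossible. $\square$

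*Theorem 2:* Under Assumptions 2 and 3, Algorithm 1 is feasible at all times from every $x_0\in\mathcal X$. Write $\xi^i_t=\xi^i(x^i_t)$.

(a) For any graph and delays, if $\theta\in\Theta$ and $\Delta=\max_id(\xi^i_0,\theta)\le R/2$, then for all $i$ and $t$,

$$
d(\xi^i_t,\theta)\le6\Delta,\qquad \|x^i_t-x^i_e(\xi^i_t)\|\le\max\{r^i(x^i_0),8\Delta\}. \tag{13}
$$

Consequently every consensus equilibrium is Lyapunov stable. For agents drawn from a fixed finite list of models, stability is uniform in $N$, the graph and the delays.

(b) Under Assumption 4, there is $\theta_\infty\in\Theta$ with $x^i_t\to x^i_e(\theta_\infty)$ for all $i$.

*Proof:* **Feasibility.** Suppose Problem 2 is called at $x$, with landing point $\xi$. Parking keeps the landing point at $\xi\in S$, keeps $r^i\le\operatorname{diam}S$, and approaches $x^i_e(\xi)$. By (8), the interior of $\{\xi^i\in S,\ r^i\le\operatorname{diam}S\}$ contains $x^i_e(S)$, and $\xi^i\in G$ near $x^i_e(\tau)$. Lemma 2 completes a feasible trajectory. Since $K$ is an integer, the minimum is attained.

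**One-step properties.** Let $\tau^i_t$ be the point selected in line 2. At each step the agent either parks or respects the constraints of Problem 2. By (9), the following hold.

- (P1) If $B\in\mathcal B_m$ contains $\xi^i_t$ and $\tau^i_t$, then it contains $\xi^i_{t+1}$. Moreover, either the agent parks, or both $r^i(x^i_t)$ and $r^i(x^i_{t+1})$ are at most $2R_m$.
- (P2) If $\xi^i_t$ and $\tau^i_t$ share their first $n$ letters, then $w_j(\xi^i_{t+1})\le w_j(\xi^i_t)$ for all $j\le n$.

**Stability.** If $\Delta=0$, all agents park forever. Otherwise choose $m$ with $R_m/4<\Delta\le R_m/2$, and $B\in\mathcal B_m$ whose center is at distance less than $R_m/2$ from $\theta$. This ball contains all initial landing points. By (P1) and induction, it contains all later landing points and messages, and $r^i(x^i_t)\le\max\{r^i(x^i_0),2R_m\}$. This gives (13). The stability claims follow from (8) and uniform continuity of $x^i_e$.

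**One agent settles.** Let $\lambda_t$ be the least landing point held by any agent up to time $t$. Lemma 3 gives a point $\theta_\infty$ with $\theta_\infty\preceq\xi^i_t$ for all $i,t$. Call a point *$n$-correct* if its first $n$ letters are those of $\theta_\infty$. A sequence *settles* if, for every $n$, it is eventually $n$-correct. Such a sequence converges to $\theta_\infty$, and its membership in each ball of $\mathcal B$ is eventually constant.

If $\xi^i_t$ is $n$-correct, then so is $\tau^i_t$, because $\theta_\infty\preceq\tau^i_t\preceq\xi^i_t$. Then (P2) and $\theta_\infty\preceq\xi^i_{t+1}$ show that $\xi^i_{t+1}$ is $n$-correct. So an agent never loses $n$-correctness. For each $n$, some agent acquires it, since $\lambda_t$ settles. There are finitely many agents, so the landing point of one of them settles.

**Settling spreads along links.** Suppose the landing point of an in-neighbor of $i$ settles. By Assumption 4, its messages to $i$ settle, and hence so does $\tau^i_t$. Suppose $\xi^i_t$ does not settle, and let $n$ be the least index for which it is never $n$-correct.

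For large $t$, the words of $\xi^i_t$ and $\tau^i_t$ first differ at $n$. The goal is then the fixed set $G=\{w_n\le w_n(\theta_\infty)\}$, and the second intersection in (9) is also fixed. The open set $G$ contains $\theta_\infty=\lim_t\tau^i_t$ but not $\xi^i_t$. Therefore $d(\xi^i_t,\tau^i_t)$ is eventually bounded away from zero, and only finitely many balls can occur in the first intersection.

For each of these balls, $\tau^i_t$ is eventually always outside or always inside. In the second case, (P1) says that $\xi^i_t$ can enter but cannot leave. Hence $S$ is eventually constant.

From then on, the agent parks until $r^i\le\operatorname{diam}S$, and afterwards solves Problem 2 with fixed $S$ and $G$. The optimal $K$ falls by at least one per sample, so $\xi^i_t$ enters $G$. This is a contradiction. By strong connectivity, all landing points settle.

**The states converge.** Fix $m$. Eventually $\xi^i_t$ and $\tau^i_t$ remain in a ball of $\mathcal B_m$ containing $\theta_\infty$. By (P1), the agent then parks as long as $r^i>2R_m$. Hence $r^i\le2R_m$ after finitely many steps, and this bound persists. Thus $r^i(x^i_t)\to0$ and $x^i_t\to x^i_e(\theta_\infty)$. $\square$

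*Remark 2:* With unbounded delays, no graph-independent static law can replace strong connectivity by the existence of a root. Take two scalar integrators, with $\Theta$ their whole state interval. An agent that hears nothing must stay still, since consensus states are equilibria. To succeed on both one-link graphs, each agent must therefore converge to the position of a stationary sender. On the two-cycle, holding messages long enough makes the agents exchange positions repeatedly, with arbitrarily small total error, so they never agree.

### C. Finite Messages and Disturbances

Algorithm 1 uses exact real numbers, and we claim no robustness for it. At any fixed accuracy, both limitations can be removed.

*Theorem 3:* Fix a finite list of agent models satisfying Assumption 2 and $f^i(\mathcal X^i\times\mathcal U^i)\subset\mathcal X^i$. Fix a compact set of initial states for each, and let Assumption 3 hold. For every $\varepsilon>0$ there are $\delta>0$, a finite message alphabet, and a static message map and control law for each model, with the following property.

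For every network of such agents satisfying Assumption 4, and every disturbed trajectory from the initial sets with

$$
x^i_{t+1}\in\mathcal X^i,\qquad\|x^i_{t+1}-f^i(x^i_t,u^i_t)\|\le\delta,
$$

(a) if $\|x_0-x_e(\theta)\|\le\delta$, then $\|x_t-x_e(\theta)\|\le\varepsilon$ for all $t$;

(b) there is $\bar\theta\in\Theta$ with $\|x_t-x_e(\bar\theta)\|\le\varepsilon$ for all large $t$.

*Proof:* Fix $m$ so that $x^i_e(B)$ has diameter at most $\varepsilon/2$ for all models and all $B\in\mathcal B_m$. Call $J\subset\mathcal B_m$ *consistent* if $\Theta_J=\bigcap_{B\in J}B$ is nonempty. List the maximal consistent sets as $M_1,\dots,M_L$, and choose $\bar\theta_a\in\Theta_{M_a}$. The alphabet consists of $1,\dots,L$ and a blank. We construct the law for one model and omit its index.

**Open invariant sets.** The function $q$ in (7) is continuous. Indeed, from nearby data one can apply a long initial segment of an optimal input sequence and bound the tail by (7). This gives upper semicontinuity, and lower semicontinuity is already known.

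Let $\hat O_B$ be the set of states from which every single-agent sequence satisfying (10) stays within $\varepsilon/2$ of $x_e(B)$ and converges to a point of $x_e(B)$. It is invariant under steps satisfying (10). Its interior $O_B$ contains $x_e(B)$, by Theorem 1.

If $x\notin\mathcal E$, then by (6) and continuity, a whole neighborhood of the parking successor of $x$ satisfies (10). Points of $\mathcal E$ are fixed by parking. Hence $O_B$ is invariant under parking.

Put $O_J=\bigcap_{B\in J}O_B$, with $O_\emptyset=\mathcal X$. Parking from $O_J$ converges to a point of $x_e(\Theta_J)$, and $\Theta_J$ is path connected. By Lemma 2, if $J\subset M_a$, every state of $O_J$ can be steered within $O_J$ into any neighborhood of $x_e(\bar\theta_a)$.

**Funnels.** Fix compact neighborhoods $D_a\subset O_{M_a}$ of $x_e(\bar\theta_a)$. Let $J\subset M_a$ and let $K\subset O_J$ be compact. A *funnel* from $K$ to $D_a$ with label $J$ is a finite family of compact *patches* in $O_J$ that covers $K$. Each patch has an input and a positive integer height. Under small enough disturbances, that input takes the patch into $D_a$ or into a lower patch of the same funnel.

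Funnels exist by the usual construction of patchy feedback [18]. From each point of $K$, take a trajectory of positive length within $O_J$ into the interior of $D_a$. Working backward, choose compact neighborhoods of its states, each mapped into the interior of the next. Use the remaining number of steps as the height. Finitely many of these chains cover $K$.

**Construction.** We build finitely many labeled compact sets, each contained in $O_J$ if its label is $J$.

1. Label the initial set by $\emptyset$ and each $D_a$ by $M_a$. For each $B\in\mathcal B_m$ with center $z$, label by $\{B\}$ a compact neighborhood in $O_B$ of $\{x_e(\theta):d(\theta,z)\le R_m/2\}$.
2. For each $b>a$, build a *transfer funnel* from $D_b$ to $D_a$ with label $M_a\cap M_b$.
3. Process the consistent sets $J$ in order of increasing size. Let $K_J$ consist of the states that lie in at least one existing set and at which the union of the existing labels contains $J$. This is a compact subset of $O_J$. Build a *parking funnel* with label $J$ from $K_J$ to some $D_a$ with $M_a\supset J$.

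For $x$ in one of these sets, let $J(x)$ be the union of the labels of all sets containing $x$. It is consistent because $x\in O_{J(x)}$. Moreover, $x$ lies in the parking funnel of $J(x)$. Otherwise all sets containing $x$ were built before that funnel, so $x\in K_{J(x)}$, which the funnel covers.

**The law.** Broadcast $b$ if $J(x)=M_b$, and a blank if $J(x)$ is not maximal. Let $a$ be the least nonblank symbol among the agent's own and those received. If $a$ exists and $x$ lies in a transfer patch with destination $D_a$ and label $J(x)\cap M_a$, use the input of a lowest such patch. Otherwise use a lowest patch containing $x$ in the parking funnel of $J(x)$.

Choose $\delta$ small enough for all patches of all models. The state then remains in the union of the labeled sets, and

$$
J(x_{t+1})\supset J(x_t)\ \text{ when parking},\qquad
J(x_{t+1})\supset J(x_t)\cap M_a\ \text{ when transferring}. \tag{14}
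$$

**Stability.** Given $\theta$, choose $B\in\mathcal B_m$ with center within $R_m/2$ of $\theta$. By construction step 1, for $\delta$ small enough, independently of $\theta$, the premise of (a) gives $B\in J(x^i_0)$ for all $i$. By (14) and induction, $B$ belongs to every later $J(x^i_t)$ and to every announced $M_a$. Thus $x^i_t\in O_B$, which proves (a).

**Convergence.** If an agent eventually parks forever, then $J(x_t)$ becomes constant. Its height falls until it enters some $D_b$, so it visits $D_b$ infinitely often, with $J(x_t)=M_b$. In particular, some symbol is announced. Let $a$ be the least symbol ever announced. An agent with $J(x_t)=M_a$ parks and keeps this label forever.

Suppose an agent eventually always hears $a$ but never attains $M_a$. By (14), $J(x_t)\cap M_a$ is eventually constant. Any transfer step after that time is followed by transfer steps of decreasing height. These end in $D_a$, which is excluded.

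The agent therefore parks forever and visits some $D_b$ with $b>a$. The transfer funnel from $D_b$ to $D_a$ covers that state and has the required label, so the agent transfers. This is a contradiction. By Assumption 4, every agent attains $M_a$, and (b) holds with $\bar\theta=\bar\theta_a$. $\square$

## V. Example of a Drifting Heading Agreement

We show that Theorem 1 is false if the focal point is replaced by the exact minimizer. Each agent has a heading $\phi$ on the circle $\Theta$ and a spin $v\in[-\frac12,\frac12]$, with quadratic drag and thrust:

$$
\phi^+=\phi+v+a,\qquad v^+=g(v)-b|b|,\qquad g(v)=v-v|v|,
$$

where $|a|\le\pi$ and $|b|\le1$. The equilibria are $(\theta,0)$, with zero input. Take $T=2$ and the quadratic cost

$$
V=d(\phi,\theta)^2+v^2+a^2+3b^2.
$$

Every equilibrium can be reached in one step, at a cost that vanishes with the distance to it. Thus Assumptions 1–3 hold.

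Start all agents at the same state, with $v>0$. It suffices to optimize for one agent. Let $v'$ be the planned next spin, and let $s=v+a_0$ and $e=v'+a_1$ be the two heading increments. The heading terms and the terms in $a$ contribute

$$
(s+e)^2+e^2+(s-v)^2+(e-v')^2,
$$

unless $|s+e|>\pi$ or $|e|>\pi$. The minimum of this expression is $(2v^2+2vv'+3v'^2)/5<1$, attained at $s=(3v-v')/5$ and $e=(2v'-v)/5$. The excluded cases have $a_0^2+a_1^2>2$ and are not optimal.

It remains to minimize

$$
F(v')=\tfrac85v'^2+\tfrac25vv'+3|g(v)-v'|+3|g(v')|.
$$

For $v'<0$ we have $F(v')>F(0)$, and $F$ is increasing on $[g(v),\frac12]$. On $[0,g(v)]$ it equals the concave function $3g(v)-\frac75v'^2+\frac25vv'$. Since $v\le2g(v)$, the unique minimizer is $v'=g(v)$. Braking is always postponed to the second step of the plan, and the closed loop is

$$
v_{t+1}=v_t-v_t^2,\qquad\phi_{t+1}=\phi_t+(2v_t+v_t^2)/5.
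$$

Here $tv_t\to1$. The states converge to $\mathcal E$, but the heading increments are not summable. For every $v_0>0$, however small, the agents and their negotiated point go around the circle forever. By Theorem 1, for any $\eta\in(0,1]$, the focal law restores convergence and stability with the same horizon and costs, while each plan costs at most $1+\eta$ times the current optimum.

## VI. Conclusions

For discrete-time agents with compact input and consensus sets, uniform stable consensus by static feedback is possible exactly when it is possible in open loop. The decomposition of [1] achieves it with suitable stage costs once the master problem prefers round points. Under individual controllability and local convexity of the consensus set, one broadcast per sample replaces the negotiation on any strongly connected, totally asynchronous network.

These are existence results. The laws are discontinuous and need a common coordinate frame on $\Theta$, and we give no bounds on their computational cost. The distributed laws control where the agreement lies but do not optimize its cost, and no convergence rate is proved for them. A robust version that allows hard state constraints remains open.
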